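\documentclass[a4paper]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\USS}{\textsc{Unbounded Subset Sum}}

\title{On Preprocessing for Integer Linear Programs:\\ Few Variables Need Only Few Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how far the number of constraints of an integer linear program (ILP) can be lowered in polynomial time, and obtain three results. First, every ILP feasibility instance with $n$ variables can be turned into an equivalent one with $\Oh(n^2\log n)$ variables and constraints. No assumption is made on the matrix or on the ranges of the variables, so the length of the coefficients is the only obstacle to a polynomial kernel. Second, the solutions of any Boolean combination of linear inequalities in $n$ bounded integer variables, of encoding length $N$, can be described exactly with $\Oh(n\log N)$ variables and constraints; this bound is optimal. Third, $\Oh(n)$ variables and constraints suffice for Boolean formulas of any size and depth. Hence ILP feasibility parameterized by variables plus constraints, for which Kratsch (2013) excluded polynomial kernels, is hard for every level of the WK- and MK-hierarchies of Turing kernelization. The main tool is an ILP that evaluates a product of matrices with a number of variables and constraints that is independent of the number of factors.
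\end{abstract}

\section{Introduction}\label{section:introduction}

Removing constraints is one of the basic tasks in the preprocessing of integer linear programs (ILPs). An ILP with $n$ variables may come with any number $m$ of constraints, whereas the algorithms of Lenstra~\cite{Lenstra83} and Kannan~\cite{Kannan87} show that its difficulty is governed by $n$. One would therefore like an efficient procedure whose output has a number of rows and columns that is polynomial in $n$. We give such a procedure for all ILPs.

The usual standard for preprocessing is a \emph{polynomial kernelization}, which bounds the entire encoding length of the output by a polynomial in a chosen parameter (definitions are in Section~\ref{section:preliminaries}). For \textsc{Integer Linear Program Feasibility} (ILPF), the question whether $Ax\leq b$ has an integer solution, this length is $\Oh(nm\log C)$, where $C\geq 2$ bounds the absolute values of the coefficients. A kernel for parameter $n$ would thus have to bound both $m$ and $\log C$. Kratsch proved that a bound on only one of them is of no help: neither ILPF($n+\log C$)~\cite{KratschSparse} nor ILPF($n+m$)~\cite{KratschCPF} has a polynomial kernel unless NP $\subseteq$ coNP/poly. This leaves open whether one of the two bounds can always be \emph{achieved}.

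\textbf{Reducing the number of constraints.} Deleting redundant constraints is not enough, since a minimal infeasible ILP can have $2^n$ of them~\cite{Doignon73}. Nor can one always describe the same solutions by few other inequalities in the same variables~\cite{Jeroslow75,KaibelW15}. The positive results that we know of need additional structure. They apply to row-sparse ILPs with variables of small range~\cite{KratschSparse}, to sparse covering and packing ILPs with a small target value~\cite{KratschCPF}, and to subsystems that are totally unimodular or have bounded treewidth~\cite{JansenK15}. Our first result needs no such assumption (see Section~\ref{section:general}).

\begin{theorem}\label{theorem:preprocessing}
There is a deterministic polynomial-time algorithm that turns any ILPF instance with $n\geq 2$ variables into an equivalent instance with $\Oh(n^2\log n)$ variables and constraints. The output can be chosen to be a single equation with positive coefficients in $\Oh(n^2\log n)$ non-negative variables.
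\end{theorem}

Kratsch~\cite{KratschCPF} singled out ILPF($n+m$) as a problem whose kernelization fails only because of large numbers. Theorem~\ref{theorem:preprocessing} shows that this seemingly special case is the general one. It is not a kernelization: the new coefficients have length polynomial in the whole input, and by the above lower bounds their length cannot be expected to be polynomial in $n$.

\textbf{Exact formulations.} Theorem~\ref{theorem:preprocessing} follows from a statement that preserves all solutions in a box, and hence all objective functions, and that also permits disjunctions. A \emph{formulation} of a set $S\subseteq\Z^n$ is an ILP, possibly with auxiliary integer variables, whose integer solutions project onto $S$. The textbook formulation of a Boolean combination of inequalities spends a variable on every inequality and every connective. For certain disjunctions, Vielma and Nemhauser~\cite{VielmaN11} need only logarithmically many binary variables and extra constraints, but they keep many continuous variables. The following bound counts all variables and all constraints.

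\begin{theorem}\label{theorem:formulation}
Let $\Phi$ be a Boolean combination of linear inequalities in $n$ variables, let $U\geq1$ be an integer given in binary, and let $N$ be their total encoding length. A formulation of $\{x\in\Z^n:\norm{x}_\infty\leq U,\ \Phi(x)\}$ with $\Oh(n\log N)$ variables and constraints can be computed in polynomial time.
\end{theorem}

This is optimal up to a constant factor (Proposition~\ref{proposition:optimal}).

\textbf{Turing kernels.} The lower bound of~\cite{KratschCPF} does not exclude a polynomial \emph{Turing} kernel, which may produce many small instances adaptively. The established evidence against such kernels is hardness for the hierarchy
\[
\mathrm{MK}[1]\subseteq\mathrm{WK}[1]\subseteq\mathrm{MK}[2]\subseteq\mathrm{WK}[2]\subseteq\cdots
\]
of Hermelin et al.~\cite{HermelinKSWW15}, who conjecture that no WK[1]-hard problem has one. W{\l}odarczyk~\cite{Wlodarczyk25} asked which problems can be written as ILPs with few constraints. For short coefficients and any number of non-negative variables, he showed that the answer is exactly WK[1]. We show that few variables and long coefficients capture the entire hierarchy (see Section~\ref{section:boolean}).

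\begin{theorem}\label{theorem:boolean}
Given a Boolean formula or a $0/1$-ILP with $n$ variables, a formulation of its set of solutions with $\Oh(n)$ variables and constraints can be computed in polynomial time. Consequently, ILPF($n+m$) is hard for $\mathrm{MK}[t]$ and $\mathrm{WK}[t]$ for every $t$. It has no polynomial Turing kernel unless every problem in these classes has one.
\end{theorem}

Table~\ref{table:overview} collects the bounds. Consequences for knapsack problems and for ILPs of fixed dimension are given in Section~\ref{section:further}.

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
input & direct encoding & this work & preserves\\
\hline\hline
Boolean formula, $0/1$-ILP & $\Oh(n+m)$ & $\Oh(n)$ & all solutions\\
\hline
Boolean combination in a box & $\Oh(n+m)$ & $\Oh(n\log N)$ & all solutions\\
\hline
arbitrary ILP & $n+m$ & $\Oh(n^2\log n)$ & feasibility\\
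\hline
\end{tabular}
\caption{\label{table:overview}Variables plus constraints of the resulting ILP, for inputs with $n$ variables, $m$ occurrences of inequalities or literals, and encoding length $N$.}
\end{table}

\textbf{Techniques.} Our starting point is Lemma~1 of~\cite{KratschCPF}. It multiplies a variable by a sequence of factors that are switched by binary variables, and it uses one variable per partial product. We multiply by a sequence of matrices and use \emph{no} variables for the partial products. Instead, approximations of them are the digits of two integer vectors in a large base $B$. Reduction modulo $B-\lambda$ evaluates the polynomial formed by the digits at $\lambda$. With a suitable scaling, evaluation at the $t$-th point of a geometric progression essentially sees only the partial products number $t-1$ and $t$. One vector congruence can then impose all steps of the product at once.

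The other ingredients are adapted from known work. We evaluate formulas with few registers following Ben-Or and Cleve~\cite{BenOrC92}, and determinants following Berkowitz~\cite{Berkowitz84}. Signs are handled by Newman's rational approximation~\cite{Newman64}, in the way of Beigel, Reingold, and Spielman~\cite{BeigelRS95}. For variables of large range, we group integer points by the approximate values of their slacks, as is done in bounds on the vertices of integer hulls~\cite{CookHKM92}. A basis of maximum volume (cf.\ the barycentric spanners of~\cite{AwerbuchK08}) shows that $n$ slacks suffice.

\section{Preliminaries}\label{section:preliminaries}

We write $\norm{\cdot}$ for the maximum norm of a vector and for the induced norm of a matrix, i.e., its largest absolute row sum. Logarithms have base two. All ILP variables and coefficients are integers, and numbers are encoded in binary. Formulas are trees. A \emph{Boolean combination} of conditions is a formula over $\wedge,\vee,\neg$ with these conditions at its leaves. An \emph{arithmetic formula} has gates $+$ and $\times$, and its leaves are variables or integers.

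\begin{definition}
A \emph{formulation} of $S\subseteq\Z^n$ is a system $Ax+A'w\leq b$ such that $S$ is the set of all $x\in\Z^n$ that satisfy it together with some integer vector $w$. Its \emph{order} is its number of variables plus its number of constraints.
\end{definition}

Parameters are written in parentheses after the name of a problem. A \emph{polynomial parameter transformation} (PPT) is a polynomial-time many-one reduction whose output parameter is polynomially bounded in the input parameter. A \emph{polynomial kernelization} is a PPT from a problem to itself for which this bound holds also for the length of the output. A \emph{polynomial Turing kernel} decides a problem in polynomial time using oracle queries of length polynomial in the parameter. The class MK[$t$] is the closure under PPTs of satisfiability problems for certain formulas of bounded depth, parameterized by the number of variables. Beyond this we only use that WK[$t$] $\subseteq$ MK[$t+1$], and that polynomial Turing kernels transfer from the target of a PPT to its source~\cite{HermelinKSWW15}.

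We need two classical facts about an ILPF instance with $n$ variables, encoding length $N$, and coefficients of absolute value at most $C$. It can be decided deterministically in time $n^{\Oh(n)}N^{\Oh(1)}$~\cite{Kannan87}. If it is feasible then, by~\cite[Theorem~17.1]{Schrijver86}, it has a solution with
\begin{equation}
\norm{x}\leq (n+1)\,(n+1)!\,C^{n+1}.\label{eq:small}
\end{equation}

The problem \USS($n$) asks whether $a^Tx=b$ has a solution $x\in\Z^n_{\geq0}$, for given positive integers $a_1,\ldots,a_n,b$. The next lemma is a standard aggregation argument (cf.~\cite{Kannan83}); Appendix~\ref{appendix:aggregation} contains a proof.

\begin{lemma}\label{lemma:aggregation}
An ILPF instance with $n$ variables and $m$ constraints can be turned in polynomial time into an equivalent instance of \USS{} with $n+m+1$ variables.
\end{lemma}

\section{Long matrix products in ILPs with few coefficients}\label{section:products}

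This section provides the construction on which all three theorems rest.

\begin{definition}
A \emph{program} of \emph{width} $r$ over bits $z=(z_1,\ldots,z_k)$ is an explicitly given sequence $M_1(z),\ldots,M_T(z)$ of $r\times r$ matrices whose entries are affine functions of $z$ with integer coefficients. Its \emph{product} is $M(z)=M_T(z)\cdots M_1(z)$.
\end{definition}

We view the matrices as linear instructions that are applied to $r$ registers one after another. Clearing or overwriting a register is such an instruction.

\begin{lemma}\label{lemma:product}
Given a program of width $r$ over $k$ bits and an integer $U\geq 1$, one can compute in polynomial time a formulation of order $\Oh(r+k)$ of
\[
\{(z,x,y)\in\{0,1\}^k\times\Z^r\times\Z^r:\ \norm{x}\leq U,\ y=M(z)x\}.
\]
\end{lemma}

We first normalize the program so that \emph{only the first column of each matrix depends on $z$}. Take $2r+1$ registers $\pi,\rho_1,\ldots,\rho_r,\sigma_1,\ldots,\sigma_r$, in this order, and simulate $\rho\gets M_t(z)\rho$ as follows. Clear $\sigma$. For $j=1,\ldots,r$, set $\pi\gets\rho_j$ and then add $\pi$ times the $j$-th column of $M_t(z)$ to $\sigma$. Finally set $\rho\gets\sigma$. A formulation for the new program gives one for the old program if we fix the inputs of $\pi$ and $\sigma$ to zero and regard their outputs as auxiliary. By appending identity matrices we also ensure that $T=2d$ for an integer $d\geq1$.

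From now on $r$ denotes the width of the normalized program. Let $\mu$ be one plus the sum of the absolute values of all its coefficients, so that $\norm{M_t(z)}\leq\mu$ for all $t$ and all $z\in\{0,1\}^k$. For $i\in\Z$ let $\tau(i)=i(i+1)/2$. Define
\[
\varepsilon=\frac1{16U},\qquad W=\frac{2T^2\mu^{2T}}{\varepsilon},\qquad c=W^{\tau(T)},\qquad \lambda_t=W^{2t}\quad(1\leq t\leq T),
\]
and note that $W$ is an even integer. Further, define $r\times 2r$ matrices $L_t(z)$ and $r\times r$ matrices $R_t(z)$ by
\begin{align*}
L_t(z)&=\bigl(\,-W^{2t}M_t(z)\ \big|\ W^tI\,\bigr), & R_t(z)&=M_t(z) &&\text{for odd $t$,}\\
L_t(z)&=\bigl(\,W^{2t}I\ \big|\ -W^tM_t(z)\,\bigr), & R_t(z)&=-I &&\text{for even $t$.}
\end{align*}
Let $\Pol$ be the space of vectors $p=(f,g)$ with $f,g\in\Q[X]^r$ of degree less than $d$. For a vector of polynomials, $\lc(\cdot)$ denotes the coefficient vector of $X^{d-1}$, which may be zero, and $\norm{\cdot}$ denotes the largest absolute value of a coefficient.

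In the next two lemmas we fix $z\in\{0,1\}^k$ and omit it from the notation. The first lemma replaces the product by an interpolation problem.

\begin{lemma}\label{lemma:interpolation}
The linear map $\Ev\colon\Pol\to(\Q^r)^T$ given by $\Ev p=(L_t\,p(\lambda_t))_{t=1}^T$ is bijective. For $\xi\in\Q^r$, let $p_\xi=(f,g)$ be the unique solution in $\Pol$ of
\begin{equation}
L_t\,p(\lambda_t)=R_t\,\xi\qquad(1\leq t\leq T).\label{eq:interpolation}
\end{equation}
Then $\norm{c\cdot\lc(f)-M\xi}\leq\varepsilon\norm{\xi}$.
\end{lemma}

\begin{proof}
Consider any solution $(f,g)\in\Pol$ of~\eqref{eq:interpolation}. Let $v_0=\xi$, and define $v_1,\ldots,v_T\in\Q^r$ by
\[
g(X)=\sum_{j=0}^{d-1}W^{-\tau(2j+1)}v_{2j+1}X^j,\qquad f(X)=\sum_{j=0}^{d-1}W^{-\tau(2j+2)}v_{2j+2}X^j.
\]
In particular $v_T=c\cdot\lc(f)$. With $i$ ranging over $\{0,\ldots,T\}$ we have
\[
W^tg(\lambda_t)=\sum_{i\text{ odd}}W^{it-\tau(i)}v_i,\qquad \xi+W^{2t}f(\lambda_t)=\sum_{i\text{ even}}W^{it-\tau(i)}v_i.
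\]
The $t$-th equation of~\eqref{eq:interpolation} says that the sum with the parity of $t$ equals $M_t$ times the other sum. We use the identity $it-\tau(i)=\tau(t-1)-\tau(i-t)$ and divide by $W^{\tau(t-1)}$ to obtain
\[
\sum_{i-t\text{ even}}W^{-\tau(i-t)}v_i=M_t\sum_{i-t\text{ odd}}W^{-\tau(i-t)}v_i.
\]
Now $\tau(0)=\tau(-1)=0$, and $\tau$ is at least one at every other integer. With $V=\max_i\norm{v_i}$ it follows that
\[
v_t=M_tv_{t-1}+e_t,\qquad\text{where }\norm{e_t}\leq T\mu V/W.
\]
Unrolling this recurrence gives, for all $t$,
\begin{equation}
\norm{v_t-M_t\cdots M_1\xi}\leq\sum_{s=1}^t\mu^{t-s}\norm{e_s}\leq\frac{T^2\mu^TV}{W}=\frac{\varepsilon V}{2\mu^T}.\label{eq:unroll}
\end{equation}
The last term is at most $V/2$. Hence $V\leq\mu^T\norm{\xi}+V/2$, that is, $V\leq2\mu^T\norm{\xi}$. For $\xi=0$ this shows that $\Ev$ is injective. Its domain and codomain both have dimension $rT$, so it is bijective. The error bound follows by inserting the bound on $V$ into~\eqref{eq:unroll} for $t=T$.
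\end{proof}

In the monomial basis, $\Ev$ is a nonsingular integer $rT\times rT$ matrix with entries of absolute value at most $\mu W^{2T}\lambda_T^{d-1}=\mu W^{T^2}$. Let $\delta=|\det\Ev|$; then $\delta\Ev^{-1}$ is integral. The number
\[
H=\bigl(rT\mu W^{T^2}\bigr)^{rT}
\]
does not depend on $z$. Using the Leibniz formula and Cramer's rule we get
\begin{equation}
\delta,\ \norm{\Ev},\ \norm{\Ev^{-1}},\ \norm{R_t},\ \lambda_t,\ c,\ \mu^T\ \leq\ H,\qquad\text{and hence}\qquad\norm{p_\xi}\leq H^2\norm{\xi}.\label{eq:H}
\end{equation}

We want to represent $p_\xi$ by its value at a large integer $B$ (Kronecker substitution). The difficulty is that an ILP of small order cannot bound the digits of a variable one by one, so it might have solutions that do not come from $p_\xi$. The second lemma shows that a bound on the leading digit excludes them.

\begin{lemma}\label{lemma:digits}
Let $Z\geq1$ and $B\geq8H^4Z$ be integers. Let $\xi\in\Z^r$ and $u\in\Z^{2r}$ satisfy $\norm{\xi}\leq Z$, $\norm{u}\leq2H^2ZB^{d-1}$, and
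\begin{equation}
L_tu\equiv R_t\xi\pmod{B-\lambda_t}\qquad(1\leq t\leq T).\label{eq:congruences}
\end{equation}
Then $u=p_\xi(B)$.
\end{lemma}

\begin{proof}
Expand each entry of $u$ in base $B$, giving all digits the sign of that entry. As $\norm{u}<B^d$, this yields $p\in\Pol$ with integer coefficients such that $p(B)=u$, $\norm{p}\leq B$, and $\norm{\lc(p)}\leq2H^2Z$. Since $p(\lambda_t)\equiv p(B)$ modulo $B-\lambda_t$, there are vectors $q_t\in\Z^r$ with
\begin{equation}
L_t\,p(\lambda_t)-R_t\xi=(B-\lambda_t)\,q_t.\label{eq:quotients}
\end{equation}
By~\eqref{eq:H} the left-hand side has norm at most $HB+HZ\leq2HB$, and $B-\lambda_t\geq B/2$. Thus $\norm{q_t}\leq4H$.

Define $a,b\in\Pol$ by $\Ev a=(q_t)_t$ and $\Ev b=(\lambda_tq_t)_t$. Then $\delta a$ has integer coefficients and $\norm{b}\leq4H^3$. Equation~\eqref{eq:quotients} reads $\Ev(p-p_\xi)=\Ev(Ba-b)$, so $Ba=p-p_\xi+b$. Comparing the coefficients of $X^{d-1}$ gives
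\[
B\norm{\lc(a)}\leq2H^2Z+H^2Z+4H^3\leq7H^3Z.
\]
Therefore $\norm{\lc(a)}<1/H\leq1/\delta$. Since $\delta\lc(a)$ is integral, $\lc(a)=0$.

It follows that $p'=p+(X-B)a$ has degree less than $d$. By~\eqref{eq:quotients} it satisfies
\[
L_t\,p'(\lambda_t)=R_t\xi+(B-\lambda_t)q_t+(\lambda_t-B)q_t=R_t\xi
\]
for all $t$. Lemma~\ref{lemma:interpolation} now gives $p'=p_\xi$, and so $u=p(B)=p'(B)=p_\xi(B)$.
\end{proof}

Two issues remain: $p_\xi$ need not have integer coefficients, and it only approximates the product. We resolve both by scaling the input and rounding the output.

\begin{proof}[Proof of Lemma~\ref{lemma:product}]
Define the integers
\[
K=8H^2,\qquad Z=2KU,\qquad B=(8H^4Z+1)\prod_{j=1}^T(W^{2j}-1),\qquad P_t=B-\lambda_t,\qquad P=\prod_{t=1}^TP_t.
\]
They are independent of $z$, have polynomial length, and can be computed in polynomial time.

The $P_t$ are pairwise coprime. Indeed, they are odd, because $B$ is odd and $W$ is even. A common prime factor of $P_s$ and $P_t$ with $s<t$ divides $\lambda_t-\lambda_s=W^{2s}(W^{2(t-s)}-1)$, so it divides $W$ or $B$. As it divides $B-W^{2t}$, it then divides both. But $W$ divides $H$, so $B\equiv\pm1\pmod W$, a contradiction.

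\textbf{Construction.} Besides $z$, $x$, and $y$, the ILP has vectors of variables $\xi,u',u'',w\in\Z^r$. We write $u=(u',u'')$.
\begin{enumerate}
\item We require $z\in\{0,1\}^k$ and $\norm{x}\leq U$.
\item We make $\xi$ an approximate scaled copy of $x$ by
\begin{equation}
\norm{\xi-Kx}\leq H.\label{con:input}
\end{equation}
This implies $\norm{\xi}\leq Z$.
\item We add the constraints
\begin{equation}
\norm{u}\leq2H^2ZB^{d-1},\qquad\sum_{t=1}^T\frac{P}{P_t}\bigl(L_t(z)u-R_t(z)\xi\bigr)=Pw.\label{con:crt}
\end{equation}
The second part consists of only $r$ equations. By coprimality, it has an integer solution $w$ if and only if all congruences~\eqref{eq:congruences} hold.
\item We read off the output by
\begin{equation}
2\,\norm{c\,u'-KB^{d-1}y}\leq KB^{d-1}.\label{con:output}
\end{equation}
\item\label{step:linearize} By the normalization, the only nonlinear terms are the $3k$ products $z_jv$ in~\eqref{con:crt}, where $v$ is the first entry of $\xi$, $u'$, or $u''$. In each case $|v|\leq Q:=B^d$. We replace $z_jv$ by a new variable $v_j$ subject to $|v_j|\leq Qz_j$ and $|v_j-v|\leq Q(1-z_j)$. These four inequalities hold if and only if $v_j=z_jv$.
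\end{enumerate}
Each bound on a norm amounts to $\Oh(r)$ inequalities, so the order is $\Oh(r+k)$.

Both directions of the proof use the following estimate. Let $z,x,\xi$ satisfy the constraints of the first two steps, and let $p_\xi=(f,g)$. By~\eqref{eq:H} we have $\norm{p_\xi}\leq H^2Z$, and thus
\[
c\,\norm{B^{1-d}f(B)-\lc(f)}\leq 2H^3Z/B\leq1.
\]
Together with Lemma~\ref{lemma:interpolation} and~\eqref{con:input} this gives
\begin{equation}
\norm{cB^{1-d}f(B)-K\,M(z)x}\leq1+\varepsilon Z+\mu^TH\leq\tfrac38K,\label{eq:estimate}
\end{equation}
since each of the three summands is at most $K/8$.

\textbf{Soundness.} Take an integer solution. Lemma~\ref{lemma:digits} shows that $u'=f(B)$. From~\eqref{con:output} and~\eqref{eq:estimate} we get $\norm{y-M(z)x}\leq\frac12+\frac38<1$. Both vectors are integral, so $y=M(z)x$.

\textbf{Completeness.} Let $z\in\{0,1\}^k$, $\norm{x}\leq U$, and $y=M(z)x$. Let $\delta\leq H$ be the determinant that belongs to this $z$, and obtain $\xi$ by rounding each entry of $Kx$ down to a multiple of $\delta$. Then~\eqref{con:input} holds and $p_\xi$ has integer coefficients. Set $u=p_\xi(B)$. Its norm is at most $2H^2ZB^{d-1}$. Since $u\equiv p_\xi(\lambda_t)\pmod{P_t}$, equations~\eqref{eq:interpolation} imply~\eqref{eq:congruences}, and so some $w$ satisfies~\eqref{con:crt}. Finally, \eqref{con:output} follows from~\eqref{eq:estimate}.
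\end{proof}

\section{Formulations of linear order for Boolean formulas}\label{section:boolean}

We next collect what programs of small width can compute, and deduce Theorem~\ref{theorem:boolean}. A program \emph{computes} a function $f\colon\{0,1\}^k\to\Z$ if $f(z)$ is the upper left entry of its product. Affine functions, and constants in particular, are computed in width one. The following lemma combines the constructions of~\cite{BenOrC92} and~\cite{Berkowitz84}; we include the proof in order to track the width.

\begin{lemma}\label{lemma:closure}
Suppose that programs of width at most $r$ computing $f_1,\ldots,f_s$ are given. Each of the following can be constructed in polynomial time.
\begin{enumerate}
\item[(a)] For a given arithmetic formula $F$, a program of width $r+3$ computing $F(f_1,\ldots,f_s)$.
\item[(b)] For given $n\times n$ matrices $F_1,\ldots,F_\ell$ whose entries are constants or among the $f_i$, a program of width $r+2n$ whose product has upper left block $F_\ell\cdots F_1$.
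\item[(c)] For one such matrix, a program of width $r+4n+2$ computing its determinant.
\end{enumerate}
\end{lemma}

\begin{proof}
Reserve $r$ scratch registers. For two other registers $\rho$ and $\sigma$ we can perform $\rho\gets\rho\pm f_i\sigma$: overwrite the scratch registers by $(\sigma,0,\ldots,0)$, run the program for $f_i$ on them, and add the first of them to $\rho$ or subtract it.

(a) In polynomial time, $F$ can be replaced by an equivalent formula with binary gates whose depth is logarithmic in the size of $F$~\cite{Brent74}. Take three further registers. For every subformula $G$ and every way of naming these registers $\rho,\sigma,\pi$, we implement $\rho\gets\rho\pm G\sigma$ without changing $\sigma$ or $\pi$. Leaves were treated above, and the two parts of a sum are handled in turn. For $G=G_1G_2$ we perform
\[
\rho\gets\rho\mp G_1\pi,\qquad\pi\gets\pi+G_2\sigma,\qquad\rho\gets\rho\pm G_1\pi,\qquad\pi\gets\pi-G_2\sigma.
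\]
The length grows by a factor of at most four per level, so it is polynomial. To compute $F$, let $\sigma$ be the first register and perform $\rho\gets0$, $\rho\gets\rho+F\sigma$, $\sigma\gets\rho$.

(b) Use registers $\rho_1,\ldots,\rho_n,\sigma_1,\ldots,\sigma_n$, followed by the scratch registers. For each matrix $F_t$ in turn, clear $\sigma$, perform $\sigma_i\gets\sigma_i+(F_t)_{ij}\rho_j$ for all $i,j$, and set $\rho\gets\sigma$.

(c) Let $A=(a_{ij})$ be the matrix and $A_i$ its leading $i\times i$ submatrix. Let $\alpha_i$ be the row $(a_{i1},\ldots,a_{i,i-1})$ and $\gamma_i$ the column $(a_{1i},\ldots,a_{i-1,i})^T$. The Schur complement formula gives the identity of power series
\[
\det(I-XA_i)=\det(I-XA_{i-1})\cdot\omega_i,\qquad\omega_i=1-a_{ii}X-\sum_{j\geq0}\alpha_iA_{i-1}^j\gamma_i\,X^{j+2}.
\]
Hence $(-1)^n\det A$ is the coefficient of $X^n$ in $\omega_1\cdots\omega_n$. Padding with zeros and applying~(b), we compute each of the first $n+1$ coefficients of each $\omega_i$ in width $r+2n$. Multiplication by $\omega_i$ modulo $X^{n+1}$ is given by an $(n+1)\times(n+1)$ matrix whose entries are zero or among these coefficients. We apply~(b) to these $n$ matrices and one constant matrix, which corrects the sign and moves the desired entry to the upper left corner.
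\end{proof}

Programs cannot branch on a sign. Nevertheless, a Boolean combination of signs can be merged into a single sign by the method of~\cite{BeigelRS95}, and an ILP can test that sign with one constraint.

\begin{lemma}\label{lemma:signs}
Let programs of width at most $r$ over $k$ bits computing $f_1,\ldots,f_s$ be given, together with a Boolean combination $\varphi$ of the conditions $f_i(z)>0$. A formulation of $\{z\in\{0,1\}^k:\varphi(z)\}$ of order $\Oh(r+k)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
We may assume that $\varphi$ uses only $\neg$ and binary $\wedge$. Let $\ell$ be its number of leaves. By multiplying bounds on the norms of the matrices, we find a polynomially bounded integer $\beta$ with $|2f_i(z)-1|\leq2^\beta$ for all $i$ and $z$. Let
\[
\pi(t)=\prod_{j=0}^{\beta}(t+2^j)^{2\ell}.
\]
For $1\leq t\leq2^\beta$, each ratio $|t-2^j|/(t+2^j)$ is at most one, and for $j=\lfloor\log t\rfloor$ it is at most $1/3$. Thus $0\leq\pi(-t)\leq9^{-\ell}\pi(t)$. For $1\leq|t|\leq2^\beta$, the quotient $\pi(t)/(\pi(t)+\pi(-t))$ therefore lies in $[0,1]$. It is within $9^{-\ell}$ of one if $t>0$, and within $9^{-\ell}$ of zero if $t<0$.

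We assign arithmetic formulas $G_\psi$ and $Q_\psi$ in $f_1,\ldots,f_s$ to every subformula $\psi$ of $\varphi$. For a leaf $f_i>0$ let $t=2f_i-1$, $G_\psi=\pi(t)$, and $Q_\psi=\pi(t)+\pi(-t)$. Further, let
\[
G_{\neg\psi}=Q_\psi-G_\psi,\qquad Q_{\neg\psi}=Q_\psi,\qquad G_{\psi\wedge\chi}=G_\psi G_\chi,\qquad Q_{\psi\wedge\chi}=Q_\psi Q_\chi.
\]
Each $Q_\psi$ is a product with one factor per leaf of $\psi$, and each negation adds one such product to $G_\varphi$. So all formulas have polynomial size.

By induction, $Q_\psi>0$ and $G_\psi/Q_\psi\in[0,1]$, and this quotient differs from the truth value of $\psi$ by at most $9^{-\ell}$ times the number of leaves of $\psi$. Here we use that errors at most add up when numbers in $[0,1]$ are multiplied. Since $\ell\,9^{-\ell}<1/2$, the formula $\varphi$ holds if and only if the integer $2G_\varphi-Q_\varphi$ is positive.

Lemma~\ref{lemma:closure}(a) computes this integer in width $r+3$. We apply Lemma~\ref{lemma:product} with $U=1$ and add the constraints $x=(1,0,\ldots,0)$ and $y_1\geq1$.
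\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:boolean}]
A Boolean formula is a Boolean combination of the conditions $z_i>0$. A $0/1$-ILP is a conjunction of conditions $b_j-a_j^Tz+1>0$. In both cases Lemma~\ref{lemma:signs} applies with $r=1$ and $k=n$, and gives a formulation of order $\Oh(n)$. This is a PPT to ILPF($n+m$) from satisfiability of arbitrary formulas, parameterized by the number of variables. Hence ILPF($n+m$) is hard for every class MK[$t$]. The remaining claims follow from the facts on WK[$t$] and Turing kernels in Section~\ref{section:preliminaries}.
\end{proof}

\section{Few constraints for variables of arbitrary range}\label{section:general}

We now turn to Theorems~\ref{theorem:formulation} and~\ref{theorem:preprocessing}. Writing $x$ in binary would take about $n\log U$ variables, and $\log U$ can be as large as the whole input. Instead, we use $\Oh(n\log N)$ bits to select a parallelepiped around $x$ on which every inequality has a constant truth value. Whether $\Phi$ holds there is a property of these bits alone, and $x$ itself only has to satisfy $2n$ selected inequalities.

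\begin{proof}[Proof of Theorem~\ref{theorem:formulation}]
Let $a_j^Tx\leq b_j$, for $j=1,\ldots,m$, be a list that contains the inequalities of $\Phi$ and also the $n$ inequalities $x_i\leq0$. Write
\[
h_j(x)=2(b_j-a_j^Tx)+1=g_j^Tx+c_j.
\]
The vectors $g_j$ span $\Q^n$. For $x\in\Z^n$ the value $h_j(x)$ is odd, hence nonzero, and it is positive exactly if the $j$-th inequality holds. Compute an integer $\beta=\Oh(N)$ such that $|h_j(x)|\leq2^\beta$ whenever $\norm{x}\leq U$.

Let $\mathcal{S}$ be the set of integers $\pm\nu2^e$ with $\nu\in\{1,\ldots,6n\}$ and $e\in\{0,\ldots,\beta\}$. For every integer $t$ with $1\leq|t|\leq2^\beta$ there is an $s\in\mathcal{S}$ with
\begin{equation}
|s|\leq|t|\qquad\text{and}\qquad 3n\,|t-s|\leq|s|.\label{eq:rounding}
\end{equation}
Indeed, if $|t|\leq6n$ then take $s=t$. Otherwise choose $e$ with $3n\leq|t|/2^e<6n$, and round $t$ towards zero to a multiple of $2^e$.

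A \emph{slab} is a pair $(j,s)\in\{1,\ldots,m\}\times\mathcal{S}$. A point $x$ \emph{lies in} this slab if $3n\,|h_j(x)-s|\leq|s|$. There are $N^{\Oh(1)}$ slabs, so we can fix a surjection from $\{0,1\}^\ell$ onto the set of slabs with $\ell=\Oh(\log N)$. A vector $z\in\{0,1\}^{n\ell}$, read as $n$ blocks of $\ell$ bits, then selects slabs $(j_1,s_1),\ldots,(j_n,s_n)$.

We associate the following integers with $z$. Let $D$ be the determinant of the matrix with rows $g_{j_1}^T,\ldots,g_{j_n}^T$. Let $D_{j,i}$ be the determinant after replacing the $i$-th row by $g_j^T$, and let
\[
E_j=Dc_j+\sum_{i=1}^nD_{j,i}\,(s_i-c_{j_i}).
\]
Cramer's identity $Dg_j=\sum_iD_{j,i}\,g_{j_i}$, which holds also for $D=0$, gives
\[
Dh_j(x)-E_j=\sum_{i=1}^nD_{j,i}\,\bigl(h_{j_i}(x)-s_i\bigr).
\]
Thus every $x$ that lies in all selected slabs satisfies
\begin{equation}
|Dh_j(x)-E_j|\leq\tfrac13\max_i|D_{j,i}\,s_i|\qquad(1\leq j\leq m).\label{eq:deviation}
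\end{equation}
Call $z$ \emph{stable} if $4E_j^2-(D_{j,i}s_i)^2>0$ for all $j$ and $i$. Call $z$ \emph{accepting} if $\Phi$ evaluates to true when, for each $j$, the $j$-th inequality is replaced by the condition $DE_j>0$.

If $z$ is stable, then the right-hand side of~\eqref{eq:deviation} is smaller than $|E_j|$. So $Dh_j(x)$ and $E_j$ are nonzero and have the same sign, which means that $h_j(x)$ has the sign of $DE_j$. This proves the following statement.
\begin{itemize}
\item[$(\ast)$] If $z$ is stable and $x\in\Z^n$ lies in all slabs selected by $z$, then $\Phi(x)$ holds if and only if $z$ is accepting.
\end{itemize}

\textbf{Construction.} The ILP has the variables $x$, the $k=n\ell$ bits $z$, and the auxiliary variables of two parts. Both parts use that an integer function of a single block, given by its table of values, has an arithmetic formula with $\Oh(\ell2^\ell)=N^{\Oh(1)}$ leaves by multilinear interpolation. By Lemma~\ref{lemma:closure}(a), such a function is computed in width four.
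\begin{enumerate}
\item The first part enforces that $z$ is stable and accepting. The numbers $s_i$ and $c_{j_i}$ and the entries of $g_{j_i}$ are functions of a single block. By Lemma~\ref{lemma:closure}(c), $D$ and all $D_{j,i}$ are computed in width $\Oh(n)$. By Lemma~\ref{lemma:closure}(a), so are all functions $4E_j^2-(D_{j,i}s_i)^2$ and $DE_j$. Being stable and accepting is a Boolean combination, of polynomial size, of the conditions that these functions are positive. Lemma~\ref{lemma:signs} gives a formulation of order $\Oh(n+k)$.
\item The second part enforces that $\norm{x}\leq U$ and that $x$ lies in the selected slabs. The latter means that the $2n$ numbers $|s_i|\pm3n\,(h_{j_i}(x)-s_i)$ are non-negative. They form the vector $F(z)\cdot(x,1,0,\ldots,0)$ for a $2n\times2n$ matrix $F(z)$ in which each entry is a function of a single block. Lemma~\ref{lemma:closure}(b) gives a program of width $\Oh(n)$ whose product has upper left block $F(z)$. We apply Lemma~\ref{lemma:product} with the bound $U$, set its input vector equal to $(x,1,0,\ldots,0)$, and require the first $2n$ entries of its output vector to be non-negative. This part has order $\Oh(n+k)$ as well.
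\end{enumerate}
The total order is $\Oh(n\log N)$. We make polynomially many applications of the lemmas, and they are nested only to constant depth. Hence the running time is polynomial.

\textbf{Soundness.} In any solution we have $\norm{x}\leq U$, the vector $z$ is stable and accepting, and $x$ lies in the selected slabs. By~$(\ast)$, $\Phi(x)$ holds.

\textbf{Completeness.} Let $x\in\Z^n$ satisfy $\norm{x}\leq U$ and $\Phi(x)$. Choose $j_1,\ldots,j_n$ so as to maximize
\[
\frac{|\det(g_{j_1},\ldots,g_{j_n})|}{|h_{j_1}(x)|\cdots|h_{j_n}(x)|}.
\]
The maximum is positive because the $g_j$ span $\Q^n$. Choose $s_i$ according to~\eqref{eq:rounding} for $t=h_{j_i}(x)$, and let $z$ select the slabs $(j_i,s_i)$. Then $x$ lies in all of them, and $D\neq0$.

Replacing $j_i$ by any $j$ does not increase the quotient. Therefore
\[
|D_{j,i}\,s_i|\leq|D_{j,i}\,h_{j_i}(x)|\leq|Dh_j(x)|\qquad\text{for all $j$ and $i$.}
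\]
With~\eqref{eq:deviation} we obtain $|E_j|\geq\frac23|Dh_j(x)|>0$, and hence $|D_{j,i}s_i|\leq\frac32|E_j|<2|E_j|$. So $z$ is stable, and by~$(\ast)$ it is accepting. Thus $(x,z)$ extends to a solution of both parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:preprocessing}]
Let $N$ be the encoding length of the instance. If $N\geq n^n$, then Kannan's algorithm decides it in time $N^{\Oh(1)}$, and we output a fixed instance with the same answer. Otherwise $\log N\leq n\log n$. Let $U$ be the bound from~\eqref{eq:small}, which has length $N^{\Oh(1)}$. Theorem~\ref{theorem:formulation}, applied to $U$ and the conjunction of all constraints, gives an equivalent ILP of order $\Oh(n\log N)=\Oh(n^2\log n)$. Lemma~\ref{lemma:aggregation} turns it into a single equation.
\end{proof}

A deterministic $2^{\Oh(n)}N^{\Oh(1)}$ time algorithm for ILPF, as recently announced in~\cite{SingleExp26}, can be substituted for Kannan's algorithm in this proof. The bound then becomes $\Oh(n^2)$.

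\section{Further results}\label{section:further}

We record four complements to the main theorems, with proofs in Appendix~\ref{appendix:further}. The first one shows that several problems whose kernelization was studied separately in~\cite{KratschSparse,KratschCPF} are equivalent.

\begin{corollary}\label{corollary:equivalence}
The following problems are equivalent under PPTs, and each of them is hard for $\mathrm{MK}[t]$ and $\mathrm{WK}[t]$ for every $t$:
\begin{enumerate}
\item ILPF($n$) and ILPF($n+m$);
\item ILPF($n+m$) with at most three nonzero coefficients in each row and each column;
\item \USS($n$);
\item the decision versions of covering and of packing ILPs, parameterized by $n+m$;
\item satisfiability over $\Z^n$ of Boolean combinations of linear inequalities, parameterized by $n\log N$.
\end{enumerate}
\end{corollary}

Since Theorem~\ref{theorem:boolean} increases the number of variables only linearly, it also transfers running times.

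\begin{corollary}\label{corollary:time}
If \USS{} with $n$ variables can be solved in time $2^{o(n)}N^{\Oh(1)}$, then so can satisfiability of arbitrary Boolean formulas with $n$ variables and length $N$.
\end{corollary}

The midpoint argument of Lubin, Vielma, and Zadik~\cite{LubinVZ22} shows that Theorem~\ref{theorem:formulation} is tight, even for formulations that need not be computed efficiently.

\begin{proposition}\label{proposition:optimal}
For all $q\geq n\geq2$ there is an input to Theorem~\ref{theorem:formulation} with $n$ variables and encoding length $q\leq N\leq q^{\Oh(1)}$ for which every formulation has at least $n\log q=\Omega(n\log N)$ variables.
\end{proposition}

Finally, Lemma~\ref{lemma:product} bears on the parallel complexity of ILPs in fixed dimension. In a related algebraic setting, Ferman~\cite{Ferman26} recently excluded constant-depth arithmetic circuits of polynomial size for Pad\'e approximation.

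\begin{proposition}\label{proposition:nc}
There is a constant $\kappa$ such that ILPF with at most $\kappa$ variables and constraints is hard for $\mathrm{NC}^1$ under non-uniform $\mathrm{TC}^0$ reductions.
\end{proposition}

\section{Conclusion}\label{section:conclusion}

Every ILP with $n$ variables can be reduced in polynomial time to $\Oh(n^2\log n)$ variables and constraints, and every Boolean formula to $\Oh(n)$. As far as kernelization is concerned, bounding the number of constraints in addition to the number of variables is therefore no restriction at all. Already a single knapsack equation is hard for the whole kernelization hierarchy. Our constructions pay for this with very long coefficients, and we do not propose them as practical presolve routines.

Two questions remain open. Proposition~\ref{proposition:optimal} uses disjunctions and concerns exact formulations, so it does not exclude a nearly linear bound in Theorem~\ref{theorem:preprocessing}. Can such a bound be achieved? Second, does Theorem~\ref{theorem:boolean} extend from formulas to circuits, with order polynomial in the number of inputs? Our proof relies on depth reduction for formulas and does not give this.

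\appendix

\section{Proof of Lemma~\ref{lemma:aggregation}}\label{appendix:aggregation}

Let $U$ be the bound from~\eqref{eq:small}. Shift every variable by $U$, require it to be non-negative, and add a non-negative slack variable to each constraint. Compute an integer $S\geq1$ that bounds the sum of these $n+m$ variables at every original solution of norm at most $U$. Add one more non-negative variable and require the sum of all variables to be $S$. We obtain an equivalent system
\[
A_i\xi=b_i\quad(1\leq i\leq m),\qquad\sigma=S,\qquad\xi\in\Z_{\geq0}^{n+m+1},
\]
where $\sigma$ abbreviates $\sum_j\xi_j$. Let $\alpha\geq1$ bound the absolute values of all $b_i$ and of all entries of the rows $A_i$, and let $Q=2\alpha(S+2)+1$. We output the equation
\begin{equation}
Q^m(\sigma-S)+\sum_{i=1}^mQ^{i-1}(A_i\xi-b_i)=0.\label{eq:aggregated}
\end{equation}
When it is written as $a^T\xi=b$, all coefficients and $b$ are at least $Q^m-2\alpha Q^{m-1}>0$. Every solution of the system satisfies~\eqref{eq:aggregated}.

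Conversely, let $\xi\geq0$ be an integer solution of~\eqref{eq:aggregated}. We have $|A_i\xi-b_i|\leq\alpha(\sigma+1)$. So the sum over $i$ has absolute value at most $2\alpha(\sigma+1)Q^{m-1}<Q^m(\sigma+1)/(S+2)$. If $\sigma\neq S$ then $|\sigma-S|\geq(\sigma+1)/(S+2)$, which contradicts~\eqref{eq:aggregated}. Hence $\sigma=S$, and $|A_i\xi-b_i|<Q$ for all $i$. Reducing~\eqref{eq:aggregated} modulo $Q,Q^2,\ldots,Q^m$ in turn shows that $A_i\xi=b_i$ for all $i$.\qed

\section{Omitted proofs from Section~\ref{section:further}}\label{appendix:further}

\begin{proof}[Proof of Corollary~\ref{corollary:equivalence}]
The problems in the first four items are special cases of ILPF($n$), and this problem reduces to \USS($n$) by Theorem~\ref{theorem:preprocessing}. Conversely, an instance $a^Tx=b$, $x\geq0$ is an ILPF instance with $\Oh(n)$ constraints. It is feasible if and only if the covering ILP $\min\{a^Tx:a^Tx\geq b,\ x\geq0\}$ has value at most $b$, and if and only if the packing ILP $\max\{a^Tx:a^Tx\leq b,\ x\geq0\}$ has value at least $b$. A PPT from ILPF($n+m$) to the sparse case in item~2, where an equation counts as one row, is given in the proof of~\cite[Corollary~1]{KratschCPF}.

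For item~5, fix the truth values that the inequalities take at some solution. This gives a feasible ILP all of whose solutions satisfy the Boolean combination. By~\eqref{eq:small}, applied with $C+1$ to account for negated inequalities, a satisfiable instance thus has a solution in a box whose bound has polynomial length. Theorem~\ref{theorem:formulation} now gives a PPT to ILPF($n+m$). In the other direction, an instance of ILPF($n$) is either solved in polynomial time by Kannan's algorithm or has $n\log N\leq n^2\log n$.

Hardness of all these problems follows from Theorem~\ref{theorem:boolean}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:time}]
Theorem~\ref{theorem:boolean} and Lemma~\ref{lemma:aggregation} turn a formula with $n$ variables, in polynomial time, into an equivalent instance of \USS{} with $\Oh(n)$ variables.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:optimal}]
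Let $\Phi=\bigwedge_{i=1}^n\bigvee_{e=1}^q(x_i\leq2^e\wedge x_i\geq2^e)$ and $U=2^q$. The solution set is $S=\{2,4,\ldots,2^q\}^n$. The mean of two distinct powers of two is not a power of two, so $S$ does not contain the midpoint of any two of its points. Given a formulation with $\nu$ variables, extend each point of $S$ to an integer solution. If two of these extensions were congruent modulo two, their midpoint would be an integer solution that projects outside $S$. Hence $2^\nu\geq|S|=q^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{proposition:nc}]
A language in $\mathrm{NC}^1$ is decided on inputs $z$ of length $k$ by a Boolean formula of size $k^{\Oh(1)}$. Apply the construction of Lemma~\ref{lemma:signs} to this formula with $r=1$, but treat the bits $z$ as constants and omit Step~\ref{step:linearize} in the proof of Lemma~\ref{lemma:product}. The resulting ILP has constant order, and it is feasible if and only if $z$ is in the language. Each of its coefficients is an affine function of $z$, given by integers of polynomial length that depend only on $k$. Evaluating these functions is an iterated addition, which is in $\mathrm{TC}^0$~\cite{ChandraSV84}.
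\end{proof}

\end{document}
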